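# ONE PROBE PER LAYER: EXACT UNIVERSALITY OF INFORMATION-PRESERVING PIECEWISE-AFFINE BACKBONES WITH FROZEN WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen network can lie arbitrarily close to one that has no representational ceiling. Let the data lie on a $d$-dimensional polyhedron in any ambient dimension, and let the backbone alternate $2d$ frozen piecewise-affine blocks with nondecreasing activations. Assume that the blocks preserve information, as injective blocks do and random dense layers of width at least $2d+1$ almost surely do. Attach one random linear probe to the input and one to each layer. We prove that, almost surely, an arbitrarily small and task-independent change of the activations makes every continuous function **exactly** a sum of $2d+1$ continuous univariate functions of these probes. The modified activations are limits of splines with increasingly many knots. For $d\ge2$, both this limit and the number $2d+1$ are necessary. Kolmogorov's superposition theorem is the special case of identity blocks. The same mechanism applies to ordinary scalar-output multilayer perceptrons on $[0,1]^d$, with almost any frozen weights and freely chosen per-channel activations. Width $d+2$ and depth $8d+1$ represent every continuous function exactly. Monotone splines are universal at depth $4d+1$ and width $d+1$, the minimum width for monotone activations even with trained weights. At width $d+2$ and depth $4d+3$, $K$-branch ReLU units approximate Lipschitz functions at rate $K^{-1/d}$, which training the weights can improve by at most a logarithmic factor.

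## 1 INTRODUCTION

What one frozen layer cannot express may still be expressible by a stack of them. Anonymous (2027) adapts a frozen network by replacing each activation with a multi-bias unit $\sum_{k=1}^K a_k\,\mathrm{ReLU}(z+b_k)$. That paper proves that one such unit is complete on a finite Boolean cube, yet finds that transfer accuracy saturates as $K$ grows. It attributes the ceiling to the frozen representation, because a univariate activation supplies no new projection direction. For one layer this obstruction is real. We ask whether it survives in a deep network of fixed size whose weights we do not choose.

Existing universality theorems do not settle this question. Kolmogorov's theorem and its neural descendants have fixed size, but they prescribe the wiring. Results for random frozen weights let the network grow with the target or the accuracy, and they overwrite whatever the backbone computed.

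We show that depth removes the obstruction. A staircase activation flattens a $k$-dimensional polytope into pieces of lower dimension, except near finitely many points. Near those points, one generic linear probe identifies the input. Each layer therefore either lowers the dimension around an input or reveals where that input is. The dimension can fall at most $d$ times, so among $2d+1$ probes a majority always succeeds. This argument needs no control over the weights, and staircases can be arbitrarily close to the pretrained activation.

Our contributions are:

1. We prove an exact superposition theorem for every information-preserving piecewise-affine backbone on polyhedral data (Theorem 1). It uses one probe per layer and an arbitrarily small change of the nondecreasing activations.
2. We show that the resulting model can start exactly at the pretrained predictor. Gradient flow on its zero-initialized branches then drives the population squared loss to zero as $K\to\infty$ (Corollary 1).
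3. We remove the side readout for almost every multilayer perceptron, allowing arbitrary changes of the activations. This gives exact representation, minimum-width approximation with monotone activations, and a nearly optimal rate in $K$, all at depth $O(d)$ (Theorem 2).

## 2 FROZEN BACKBONES AND PROBE READOUTS

**Data.** A *polytope* is the convex hull of finitely many points, and a *polyhedron* is a finite union of polytopes. Throughout, $X\subset\mathbb R^D$ is a polyhedron of dimension $d\ge1$. Examples include a cube, a triangulated manifold, and the image of a cube under a ReLU generator. We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm.

**Backbone.** The features are

$$y^0(x)=x,\qquad y^q(x)=\sigma_q\big(T_q\,y^{q-1}(x)\big)\in\mathbb R^{n_q},\qquad q=1,\dots,L, \tag{1}$$

where $n_0=D$ and $\sigma_q:\mathbb R\to\mathbb R$ acts on every coordinate. Each frozen block $T_q$ is continuous and is affine on each of finitely many closed convex polyhedral regions covering its domain. A block may contain dense layers, convolutions, pooling, inference-mode batch normalization, and residual branches with their own ReLUs. The whole signal must pass through each $\sigma_q$.

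Let $\mathcal S$ be the space of continuous nondecreasing functions on $\mathbb R$ with the topology of locally uniform convergence. It is completely metrizable. By induction on $q$, the features depend continuously on $\sigma=(\sigma_1,\dots,\sigma_L)\in\mathcal S^L$, uniformly on $X$.

Piecewise-linear functions always have finitely many knots. On a bounded interval, such a function with $m$ knots is a multi-bias unit with $m+2$ branches. We call it *rational* if its knots, slopes and intercepts are rational. Strictly increasing rational functions are dense in $\mathcal S$.

**Definition.** The backbone is *information-preserving* if $y^L$ is injective on $X$ whenever all the $\sigma_q$ are rational and strictly increasing.

The pretrained ReLU network itself need not be injective.

**Lemma 1 (Two information-preserving families).** *A backbone with injective blocks is information-preserving. So, almost surely, is a backbone of affine blocks whose matrices are independent, have densities, and have at least $2d+1$ rows.*

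*Proof.* The first claim is immediate. For the second, fix rational strictly increasing activations and condition on the earlier matrices. The set $y^{q-1}(X)$ is a polyhedron of dimension at most $d$. Differences of its points lie in finitely many linear subspaces of dimension at most $2d+1$, and the next matrix is almost surely injective on each. There are only countably many rational activations. □

**Probes.** Fix a countable field $\mathbb F\subset\mathbb R$ containing the vertex coordinates of $X$ and the coefficients that define the blocks and their regions. A polytope is *over $\mathbb F$* if its vertices have coordinates in $\mathbb F$. A vector $v_q\in\mathbb R^{n_q}$ is *generic* if its entries are linearly independent over $\mathbb F$. Almost every vector is generic, and a generic vector defines an injective linear form on $\mathbb F^{n_q}$. The probe of layer $q$ is

$$p_q(x)=\langle v_q,\,y^q(x)\rangle .$$

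**Theorem 1 (One probe per layer).** *Consider an information-preserving backbone with $L=2d$ and generic probe vectors $v_0,\dots,v_{2d}$. There is a dense $G_\delta$ set of strictly increasing activations $\sigma\in\mathcal S^{2d}$ with the following property. Every $f\in C(X)$ can be written as*

$$f(x)=\sum_{q=0}^{2d} g_q\big(p_q(x)\big)\qquad\text{for all }x\in X, \tag{2}$$

*with continuous functions $g_q:\mathbb R\to\mathbb R$ satisfying $\|g_q\|\le4\|f\|$.*

Thus one modification, as close to the pretrained activations as we like, serves all tasks. Only the $2d+1$ functions $g_q$ depend on $f$, however wide the backbone is. For $X=[0,1]^d$ and identity blocks, the probes are $\sum_i v_{q,i}\,(\sigma_q\circ\cdots\circ\sigma_1)(x_i)$, and Equation (2) is Kolmogorov's theorem.

## 3 EACH LAYER LOWERS DIMENSION OR REVEALS LOCATION

**Staircases.** A *grid* consists of rational *walls* $t_1<\dots<t_J$ and rational *levels* $c_0<\dots<c_J$. Put $t_0=-\infty$ and $t_{J+1}=\infty$. Let $\tau>0$ be rational and smaller than half of every gap between walls. The staircase $s_\tau$ is the continuous function that equals $c_j$ on the *plateau* $[t_j+\tau,\,t_{j+1}-\tau]$ and is affine on each *ramp* $[t_j-\tau,\,t_j+\tau]$.

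On $[t_j,t_{j+1}]$, for $1\le j<J$, the staircase stays in $[c_{j-1},c_{j+1}]$ whatever $\tau$ is. Hence, for any neighborhood of a strictly increasing function in $\mathcal S$, a sufficiently long and fine grid has all its staircases in that neighborhood.

**Lemma 2 (Collapse away from finitely many points).** *Fix a block $T$, a grid, and a finite family $\mathcal Q$ of polytopes over $\mathbb F$ with union $Y$. There is a finite set $P\subset Y$, with coordinates in $\mathbb F$, such that the following holds for every $\rho>0$ and all sufficiently small rational $\tau$.*

*The set $s_\tau(TY)$ is the union of a finite family $\mathcal Q'$ of polytopes over $\mathbb F$. Whenever $y\in Q\in\mathcal Q$, some $Q'\in\mathcal Q'$ contains $s_\tau(Ty)$, has $\dim Q'\le\dim Q$, and satisfies*

$$\dim Q'<\dim Q\qquad\text{or}\qquad \operatorname{dist}(y,P)<\rho .$$

*Proof.* Intersect each $Q$ with the regions of $T$. This gives polytopes $R$ over $\mathbb F$ on which $T$ is affine. For a set $I$ of output coordinates, possibly empty, let $T_I$ be the corresponding part of $T$.

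Whenever $T_I$ is injective on $R$, choose a wall $t_{j(i)}$ for each $i\in I$ and consider

$$\{y\in R:\ (Ty)_i=t_{j(i)}\ \text{ for all } i\in I\}. \tag{3}$$

This set is empty or is a single point with coordinates in $\mathbb F$. Let $P$ consist of all such points. It is finite and does not depend on $\tau$.

Now cut each $R$ into the nonempty polytopes $R'=R\cap T^{-1}(E)$, where $E$ is a product of ramps and plateaus. The map $s_\tau\circ T$ is affine on $R'$, so its image $Q'$ is a polytope over $\mathbb F$. These images form $\mathcal Q'$. Let $I$ be the set of ramp coordinates of $E$. The other coordinates are constant on $Q'$, so

$$\dim Q'\le\dim T_I(R)\le\dim R\le\dim Q .$$

If $T_I$ is not injective on $R$, the middle inequality is strict. If it is injective, then $R'$ lies in

$$\{y\in R:\ |(Ty)_i-t_{j(i)}|\le\tau\ \text{ for all } i\in I\}.$$

As $\tau\downarrow0$, these compact sets decrease to the set (3). For small $\tau$ they are therefore empty or lie within distance less than $\rho$ of $P$. There are finitely many choices of $R$, $I$ and walls, so one threshold for $\tau$ serves all of them. □

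We call the points of $P$ *pins*. The lemma imposes no general-position condition on $T$, so weight sharing causes no difficulty.

**Lemma 3 (At most $d$ layers fail).** *Fix a grid for each of $L$ layers. One can choose successively*

$$P_0,\ \rho_0,\ \tau_1,\ P_1,\ \rho_1,\ \tau_2,\ \dots,\ \tau_L,\ P_L,\ \rho_L,$$

*with each $\rho_q>0$ prescribed arbitrarily from the preceding choices, so that the staircase network has two properties.*

1. *Each $y^q(X)$ is a union of finitely many polytopes over $\mathbb F$ of dimension at most $d$, and $P_q\subset y^q(X)\cap\mathbb F^{n_q}$ is finite.*
2. *For every $x\in X$, the inequality $\operatorname{dist}(y^q(x),P_q)<\rho_q$ fails for at most $d$ indices $q\in\{0,\dots,L\}$.*

*Proof.* Let $\mathcal Q_0$ be a finite family of polytopes over $\mathbb F$ with union $X$. For $q<L$, apply Lemma 2 to $\mathcal Q_q$, $T_{q+1}$ and the next grid. It first gives $P_q$. Once $\rho_q$ is prescribed, it gives $\tau_{q+1}$ and $\mathcal Q_{q+1}$. Let $P_L$ consist of the zero-dimensional members of $\mathcal Q_L$. This proves the first property.

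Given $x$, Lemma 2 supplies polytopes $Q_q\in\mathcal Q_q$ containing $y^q(x)$. Their dimensions satisfy

$$d\ge k_0\ge k_1\ge\dots\ge k_L\ge k_{L+1}:=0,$$

and failure at index $q$ implies $k_{q+1}<k_q$. At most $d$ of these inequalities are strict. □

## 4 DEPTH GIVES EXACT REPRESENTATION

Lemma 3 supplies a majority of informative probes at every input. The category argument of Hedberg (1971) and Kahane (1975) turns such a majority into an identity.

*Proof of Theorem 1.* Put $\eta=1/(4d+4)$. For $f\in C(X)$ with $\|f\|=1$, let $U_f$ be the set of $\sigma\in\mathcal S^{2d}$ for which there are continuous functions $g_q$ with

$$\|g_q\|\le\frac1{d+1},\qquad \Big\|f-\sum_{q=0}^{2d}g_q\circ p_q\Big\|<1-2\eta. \tag{4}$$

The set $U_f$ is open, because the probes depend continuously on $\sigma$.

**Density.** Let $V\subset\mathcal S^{2d}$ be nonempty and open. It contains a tuple of strictly increasing rational activations. Write $y_*^q$ for the corresponding features. Since $y_*^{2d}$ is injective, so is every $y_*^q$. By compactness, there is $\gamma>0$ such that, for every $q$,

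$$|y_*^q(x)-y_*^q(x')|\le3\gamma\quad\Longrightarrow\quad|f(x)-f(x')|\le\eta .$$

Choose grids for which every tuple of staircases lies in $V$ and has features within $\gamma$ of $y_*^q$, uniformly on $X$.

Apply Lemma 3. Since $v_q$ is generic, the numbers $\langle v_q,\pi\rangle$ for $\pi\in P_q$ are distinct. Choose $\rho_q\le\gamma$ so small that the closed intervals centered at these numbers, with radius $|v_q|\rho_q$, are disjoint. For each pin choose $x_\pi\in X$ with $y^q(x_\pi)=\pi$. Let $g_q$ equal $f(x_\pi)/(d+1)$ on the interval of $\pi$, and extend it continuously with $\|g_q\|\le1/(d+1)$.

If $|y^q(x)-\pi|<\rho_q$, then $p_q(x)$ lies in the interval of $\pi$, and $|y_*^q(x)-y_*^q(x_\pi)|\le3\gamma$. Hence

$$\Big|g_q(p_q(x))-\frac{f(x)}{d+1}\Big|\le\frac{\eta}{d+1}.$$

For each $x$, Lemma 3 gives at least $d+1$ such indices. Select exactly $d+1$ of them. Their terms sum to within $\eta$ of $f(x)$, and the other $d$ terms contribute at most $d/(d+1)=1-4\eta$ in absolute value. The total error is at most $1-3\eta$, so $V$ meets $U_f$.

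**Exactness.** Let $(f_j)$ be dense in the unit sphere of $C(X)$. Intersect the sets $U_{f_j}$ with the dense $G_\delta$ set of strictly increasing tuples. By Baire's theorem, the result is a dense $G_\delta$ set. Fix $\sigma$ in it.

For any nonzero $r\in C(X)$, choose $f_j$ within $\eta$ of $r/\|r\|$ and rescale (4). This gives functions bounded by $\|r\|/(d+1)$ that leave a residual of norm at most $(1-\eta)\|r\|$. Start with $r=f$ and repeat on successive residuals. The corrections sum uniformly to continuous functions $g_q$ that satisfy (2), and

$$\|g_q\|\le\frac{\|f\|}{(d+1)\eta}=4\|f\|.\qquad\square$$

The readout is linear in the $g_q$. It therefore combines directly with the identity-exact nesting of Anonymous (2027).

**Corollary 1 (Reachability from the pretrained predictor).** *Under the hypotheses of Theorem 1, let $F_{\rm pre}$ be a pretrained predictor with activations in $\mathcal S$ and a continuous scalar head $H$. For every $\varepsilon>0$, there are activations that move every feature by less than $\varepsilon$, and continuous functions $g_q^0$ with $\|g_q^0\|<\varepsilon$, such that*

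$$F_a=H(y^{2d})+\sum_{q=0}^{2d}\Big(g_q^0(p_q)+\sum_{k=1}^K a_{q,k}\,\mathrm{ReLU}(p_q+b_k)\Big)$$

*equals $F_{\rm pre}$ on $X$ at $a=0$.*

*Moreover, let $(b_k)$ be dense in $\mathbb R$, let $\mu$ be a Borel probability measure on $X$, and let $f\in L^2(\mu)$. Gradient flow on $\int(F_a-f)^2\,d\mu$ from $a=0$ converges, and its limiting loss tends to zero as $K\to\infty$.*

*Proof.* Choose $\sigma$ from Theorem 1 so close to the pretrained activations that the features move by less than $\varepsilon$ and $\|F_{\rm pre}-H(y^{2d})\|<\varepsilon/4$. Represent this difference by (2) to obtain the $g_q^0$.

The loss is a convex quadratic in $a$, so gradient flow converges to a minimizer. The hinges $\mathrm{ReLU}(\cdot+b_k)$ span a dense subspace of the continuous functions on any compact interval. By Theorem 1, their compositions with the probes span a dense subspace of $C(X)$, and hence of $L^2(\mu)$. □

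## 5 NARROW FROZEN NETWORKS NEED NO SIDE READOUT

Theorem 1 reads intermediate layers. If the activations may change by more than a small amount, an ordinary network can compute the probes and carry their sum itself. Let $\omega_f$ denote the modulus of continuity of $f$.

**Theorem 2 (Almost every frozen perceptron).** *Consider a scalar-output multilayer perceptron on $X\subset\mathbb R^D$ with $L$ hidden layers, no skip connections, and a separate activation in each channel. For Lebesgue-almost every choice of the weight matrices, and for all biases, the following hold.*

*(a) If every hidden width is at least $D+2$ and $L\ge8d+1$, then every $f\in C(X)$ is computed exactly with continuous activations. Only $2d+1$ of them depend on $f$.*

*(b) If every hidden width is at least $D+1$ and $L\ge4d+1$, then the networks with monotone piecewise-linear activations are dense in $C(X)$.*

*(c) If every hidden width is at least $D+2$ and $L\ge4d+3$, there is a constant $C$, depending only on $X$ and the weights, such that*

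$$\inf_F\|F-f\|\le\omega_f\big(CK^{-1/d}\big)$$

*for all $f\in C(X)$ and $K\ge C$. The infimum is over networks whose activations are $K$-branch multi-bias units.*

Appendix A gives the proof. The slopes of linear activations are enough to isolate one accumulator channel from the others. We never need to undo the frozen mixing of the remaining channels, because Lemma 3 holds for arbitrary blocks. Each probe therefore costs a bounded number of layers.

On the cube, where $D=d$, part (a) uses $O(d^2)$ neurons. This is the same order as Kolmogorov's formula, although none of the weights is chosen. When $D>2d+1$, one additional layer of $2d+1$ identity channels embeds $X$ in $\mathbb R^{2d+1}$, by the proof of Lemma 1. The required widths then depend only on $d$.

## 6 THE CEILINGS THAT REMAIN

The following limits come from known results and standard arguments. They show where the preceding theorems are tight.

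**Proposition 1 (Four limits).**

*(i) If $d\ge2$, no $2d$ fixed continuous real functions on $X$ can replace the $2d+1$ probes in (2).*

*(ii) If $d\ge2$ and the activations in (1) are fixed piecewise-linear functions, then for any finite set of linear probes, some $f\in C(X)$ with $\|f\|=1$ has distance $1$ from all sums of univariate functions of those probes.*

*(iii) On $[0,1]^d$, perceptrons with all hidden widths at most $d$ and continuous monotone activations are not dense, even if weights and depth are free.*

*(iv) For a perceptron of fixed shape and $K\ge2$, some $1$-Lipschitz function on $X$ has distance at least $c(K\log K)^{-1/d}$ from all networks with $K$-branch units, even if the weights are trained. Here $c>0$ depends only on $X$ and the shape.*

*Proof.* (i) Sternfeld (1985) proves the following. Suppose a compact metric space has dimension $d\ge2$, and every continuous function on it is a sum of continuous univariate functions of $m$ fixed continuous real functions. Then $m\ge2d+1$.

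(ii) We use the alternating sum familiar from ridge interpolation (Braess & Pinkus, 1993). All $m$ probes are affine on some triangle in $X$. In its plane, choose small vectors $u_i$ with distinct subset sums such that probe $i$ is constant along $u_i$. For an interior point $x_0$, the alternating sum over the points $x_0+\sum_{i\in I}u_i$ annihilates every readout. Choose $f$ of norm one with value $(-1)^{|I|}$ at these points.

(iii) This obstruction is due to Johnson (2019). Pad every width to $d$. The network is then a uniform limit of networks with invertible matrices, strictly monotone activations and nonzero readout. These are open maps, so their maxima on the cube occur on its boundary. The limit inherits this property. A target equal to $0$ on the boundary and $1$ at the center therefore has error at least $1/2$.

(iv) We follow Yarotsky (2017). Writing each sum as $\mathrm{ReLU}(s)-\mathrm{ReLU}(-s)$ gives a ReLU network with $O(K)$ weights and bounded depth. A ReLU architecture with $W$ weights and $\ell$ layers has VC dimension $O(W\ell\log W)$ (Bartlett et al., 2019). The set $X$ contains $\Omega(\varepsilon^{-d})$ points at mutual distance at least $2\varepsilon$, and every assignment of $\pm\varepsilon$ to them extends to a $1$-Lipschitz function. Approximating all these functions with error below $\varepsilon$ requires $\varepsilon^{-d}=O(K\log K)$. □

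Part (ii) and Theorem 1 give a sharp contrast for $d\ge2$. At the pretrained ReLU activation, the probe readout can be no better than predicting zero. At activations arbitrarily close to it, the readout represents every continuous function.

**Scope.** These results do not predict accuracy at small $K$. Theorem 1 gives no modulus of continuity for its functions, and Corollary 1 gives no rate. Theorem 2 does not bound the branch coefficients. Theorem 1 also does not cover attention blocks or residual streams that bypass every modified activation. We do not know whether width $d+1$ suffices for exact representation on the cube, or whether the depth in Theorem 2 can be reduced to $o(d)$ at these widths.

## 7 RELATED WORK

**Superposition theorems.** Kolmogorov (1957) represents continuous functions by univariate functions and addition, and Lorentz (1962) simplifies the inner functions. Ostrand (1965) formulates the underlying covering principle for finite-dimensional spaces. The majority estimate, the use of rational independence, and the category argument in Section 4 come from this literature (Hedberg, 1971; Kahane, 1975). The classical covers are built in parallel from the same input coordinates. Our new ingredient, Lemmas 2 and 3, extracts the cover from successive layers of a given backbone. Pushing a set toward a lower-dimensional skeleton also appears in the deformation theorem of Federer & Fleming (1960). Takens (1981) uses $2d+1$ successive observations to obtain an embedding, whereas (2) requires an additive representation of every continuous function.

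**Fixed-size and narrow networks.** Maiorov & Pinkus (1999), Yarotsky (2021), and Zhang et al. (2022) obtain arbitrary accuracy at fixed size with special activations. Cheng et al. (2026) reach $d+1$ neurons with a discontinuous activation. All of these constructions choose the weights. Hanin & Sellke (2017) and Kidger & Lyons (2020) obtain narrow universal networks with trained weights and depth that grows with the accuracy. Appendix A borrows their ideas of a running maximum and an accumulator register.

**Frozen weights and intermediate readouts.** Giannou et al. (2023) and Burkholz (2024) emulate a target network by tuning the normalization parameters of a larger random one. Williams et al. (2024) prove universality of bias tuning as the width grows. Applying layer-by-layer emulation to Kolmogorov's network would require layers with at least $d(2d+1)$ channels, and it would discard the pretrained computation. Theorem 1 stays arbitrarily close to that computation, and Theorem 2 needs at most $d+2$ channels per layer on the cube. Reading intermediate layers is established practice (Alain & Bengio, 2016; Evci et al., 2022; Sung et al., 2022). Theorem 1 gives conditions under which one scalar per layer is enough.

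## 8 CONCLUSION

Fixed projection directions need not impose a ceiling on a deep network. For information-preserving piecewise-affine backbones on $d$-dimensional polyhedral data, an arbitrarily small change of the nondecreasing activations makes $2d+1$ generic probes exactly universal. For almost every frozen perceptron on the cube, activation tuning attains the minimum width for monotone activations and, with one more channel, the Lipschitz approximation rate of trained weights up to a logarithm. In these settings, any ceiling that persists must come from limits on knots, coefficients, data or optimization.

## A PROOFS FOR FROZEN PERCEPTRONS

### A.1 Reductions and generic weights

Let $\mathbb F_0$ be the field generated by the vertex coordinates of $X$. We assume that the weights are algebraically independent over $\mathbb F_0$, which excludes a null set.

Shifting the argument of an activation cancels a hidden bias. Adding a constant to a last-layer activation shifts the output by any desired constant. Surplus channels can output zero, and surplus layers can pass a scalar along one linear channel. We may therefore assume zero biases, a constant width $n$, and exactly the stated depth.

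Complete the first matrix with extra columns that act on zero inputs. Complete the readout with extra unused rows above it. Choose these new entries algebraically independent of everything else. All matrices are now $n\times n$, and the output is the last coordinate produced by the final matrix.

**Fresh matrices.** Call a matrix *fresh* if its entries are algebraically independent over the *current field*, generated by $\mathbb F_0$ and the weights used before it. A fresh square matrix is invertible, and its inverse is fresh. We also use the following fact.

> **(G)** If $N$ is fresh, and $S$ has full column rank and entries in the current field, then $NS$ is fresh.

To see this, complete $S$ to an invertible matrix over that field. Multiplication by it is an invertible linear change of the entries of $N$. In particular, $Nu$ has no zero entry for any nonzero vector $u$ over the current field.

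Each construction below produces $D\times D$ matrices $T_q$ and probe vectors that are fresh when they appear. Their entries are therefore jointly algebraically independent over $\mathbb F_0$. The $T_q$ are invertible and define an information-preserving backbone (1). The probe entries are algebraically independent over $\mathbb F=\mathbb F_0(T_1,T_2,\dots)$, so the probes are generic.

**Addressing the last channel.** Suppose a layer has preactivations $u_1,\dots,u_n$, and the next matrix has last row $w$. With activations $\psi_i/w_i$, the last channel of the next layer receives $\sum_i\psi_i(u_i)$. We say that the layer *sends* $(\psi_1,\dots,\psi_n)$. The other rows of the next matrix remain fresh after $w$ has been used.

### A.2 Proof of Theorem 2(a)

Let $n=D+2$, and let $W,W',W'',W'''$ be four consecutive weight matrices. We first choose linear activations between them, given by diagonal matrices $\Delta_1,\Delta_2,\Delta_3$, so that

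$$M=W'''\Delta_3W''\Delta_2W'\Delta_1W\qquad\text{satisfies}\qquad Me_{n-1}=Me_n=e_n. \tag{5}$$

The vectors $W(e_{n-1}-e_n)$ and $(W')^{-1}e_1$ have no zero entries. Choose the invertible diagonal matrix $\Delta_1$ that maps the first to the second. Put $\Delta_2=\operatorname{diag}(0,1,\dots,1)$. The kernel of

$$S=W''\Delta_2W'\Delta_1W$$

is then spanned by $e_{n-1}-e_n$. By (G), the vector $\zeta=Se_n$ has no zero entries. Choose $\Delta_3$ with $\Delta_3\zeta=(W''')^{-1}e_n$. This proves (5).

**The remaining block is fresh.** Let $A$ be the top-left $(D+1)\times D$ block of $M$. It is a rational function of $W'''$ over the preceding field, defined whenever $W'''$ is invertible. The vectors $Se_1,\dots,Se_D,\zeta$ are linearly independent. Given any full-rank $(D+1)\times D$ matrix $A_0$, we can therefore find an invertible matrix $W'''$ with

$$W'''\zeta=e_n,\qquad W'''Se_j=(A_0e_j,0)\quad(j\le D).$$

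At this value, $\Delta_3=I$ and $A=A_0$. A polynomial relation among the entries of $A$ at the actual, fresh $W'''$ would hold identically in $W'''$, and hence at every full-rank $A_0$. Thus $A$ is fresh.

**The network.** Use this construction between layers $4q-3$ and $4q+1$, for $q=1,\dots,2d$, and call the resulting matrices $M_q$. Let $M_0$ be the first weight matrix. Denote the first $D$ columns of $M_q$ by

$$\begin{pmatrix}T_{q+1}\\ v_q^\top\\ \ell_q^\top\end{pmatrix}.$$

Choose $\sigma$ from Theorem 1 for these blocks and probes. For $q<2d$, layer $4q+1$ applies $\sigma_{q+1}$ in its first $D$ channels, $g_q$ in channel $n-1$, and the identity in channel $n$. By (5) and induction, the preactivation of layer $4q+1$ is

$$\Big(T_{q+1}y^q,\quad p_q,\quad \sum_{r\le q}\langle\ell_r,y^r\rangle+\sum_{r<q}g_r(p_r)\Big),\qquad 0\le q\le 2d .$$

Layer $8d+1$ sends $(0,\dots,0,g_{2d},\mathrm{id})$. The output is

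$$\sum_{q=0}^{2d}\langle\ell_q,y^q\rangle+\sum_{q=0}^{2d}g_q(p_q).$$

The first sum is continuous and does not depend on the $g_q$. Apply Theorem 1 to $f$ minus that sum. □

### A.3 Proof of Theorem 2(b)

Let $n=D+1$. We store the accumulator at a small amplitude $\delta>0$. Stage $q$, for $0\le q\le2d$, begins with a vector $(y,\delta a)$, initially $(x,0)$.

Let $W$ be the matrix entering layer $2q+1$. Write $B$ for its first $D$ columns, $v_q^\top$ for the first row of $B$, and $\lambda$ for the last row of $W^{-1}$. The vector $\lambda$ has no zero entries. The preactivation $u=W(y,\delta a)$ satisfies $\langle\lambda,u\rangle=\delta a$. Let this layer send

$$\psi_1(t)=\lambda_1t+\delta g_q(t),\qquad \psi_i(t)=\lambda_it\quad(i>1).$$

The last channel of the next layer receives exactly $\delta\big(a+g_q(u_1)\big)$, where $u_1=\langle v_q,y\rangle+O(\delta)$.

If the next matrix has first $D$ rows $N$ and last row $w$, its other channels receive $T_{q+1}y+O(\delta)$, where

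$$T_{q+1}=N\operatorname{diag}(\lambda_i/w_i)\,B .$$

This matrix is fresh by (G). For $q<2d$, layer $2q+2$ applies $\sigma_{q+1}$ to these channels and the identity to the last one. In stage $2d$, the last channel of the next layer is the network output.

Neither $T_{q+1}$ nor $v_q$ depends on $\sigma$, $g$ or $\delta$. By Theorem 1 and continuity, we can choose nondecreasing piecewise-linear $\sigma_q$ and piecewise-linear $g_q$ so that $\sum_q g_q\circ p_q$ is as close to $f$ as desired. Fix them and let $\delta\to0$. By induction, the vector $y$ and the scalar $a$ entering stage $q$ converge uniformly to $y^q$ and $\sum_{r<q}g_r(p_r)$.

Multiply the activations of layer $4d+1$ by $1/\delta$. The output then converges uniformly to $\sum_q g_q\circ p_q$. Each $g_q$ is Lipschitz and $\lambda_1\ne0$, so all the activations are monotone for small $\delta$. □

### A.4 Proof of Theorem 2(c)

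To obtain a rate, we replace the repeated corrections of Section 4 by a maximum. This requires several probes that jointly certify when an input is near a pin.

**Lemma 4 (No false agreement).** *Let $Q\subset\mathbb R^D$ be a polytope over $\mathbb F$ of dimension at most $d$. Let the entries of $v_1,\dots,v_m\in\mathbb R^D$ be algebraically independent over $\mathbb F$, where $m\ge d+1$. If $y\in Q$, $\pi_i\in\mathbb F^D$, and $\langle v_i,y\rangle=\langle v_i,\pi_i\rangle$ for all $i$, then $y=\pi_1=\dots=\pi_m$.*

*Proof.* Put $k=\dim Q$. The first $k$ forms are affine coordinates on the affine hull of $Q$. Hence $y$ has entries in $\mathbb F(v_1,\dots,v_k)$. The equation $\langle v_{k+1},y-\pi_{k+1}\rangle=0$ then forces $y=\pi_{k+1}\in\mathbb F^D$. Each remaining equation forces $\pi_i=y$. □

**A network for running maxima.** Let $n=D+2$. Given piecewise-linear functions $\chi_{q,i}$, we construct fresh probes $v_{q,1},\dots,v_{q,D+1}$ and fresh blocks $T_{q+1}$. The network will approximate

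$$\max\big(0,V_0(y^0),\dots,V_d(y^d)\big),\qquad V_q(y)=\sum_{i=1}^{D+1}\chi_{q,i}\big(\langle v_{q,i},y\rangle\big). \tag{6}$$

Stage $q$, for $0\le q\le d$, begins with $(y,0,\delta a)$, initially $(x,0,0)$. It has four layers.

1. Let $\lambda$ be the last row of the inverse of the incoming matrix. The first layer sends $\psi_i(t)=\lambda_it$. The next layer receives $(u,\delta a)$, where $u=By+\delta a\beta\in\mathbb R^{D+1}$ for a fixed vector $\beta$. The matrix $B$ is fresh by (G). Its rows are the probes $v_{q,i}$.

2. Choose a nonzero vector $\nu$ over the current field with $\nu^\top B=0$, scaled so that $\langle\nu,\beta\rangle\ne-1$. Its entries are nonzero, since they are proportional to the signed maximal minors of $B$. The second layer sends
$$\psi_i(t)=\nu_it+\delta\chi_{q,i}(t)\quad(i\le D+1),\qquad \psi_n(t)=-\big(1+\langle\nu,\beta\rangle\big)t .$$
The last channel of the next layer receives $\delta(V-a)$, where $V=\sum_i\chi_{q,i}(u_i)$.

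3. The last output of the second layer is a fixed nonzero multiple of $\delta a$. Inverting the intervening matrix gives $\delta a=\langle\kappa,u'\rangle$, where $u'$ is the third layer's preactivation and $\kappa$ has no zero entries. The third layer sends
$$\psi_i(t)=\kappa_it\quad(i<n),\qquad \psi_n(t)=\kappa_nt+\mathrm{ReLU}(t).$$
The last channel of the next layer receives $\delta a+\mathrm{ReLU}\big(\delta(V-a)\big)=\delta\max(a,V)$.

4. The first $D$ channels of the fourth layer receive $T_{q+1}y+O(\delta)$. The linear map from $y$ through the preceding layers has rank $D$, because all the $\nu_i$ and $\kappa_i$ are nonzero. Hence $T_{q+1}$ is fresh by (G). This layer applies $\sigma_{q+1}$ to its first $D$ channels, zero to channel $D+1$, and the identity to channel $n$.

In stage $d$, replace the fourth layer by the readout and multiply the third layer's activations by $1/\delta$. There are $4d+3$ hidden layers. As $\delta\to0$, the output converges uniformly to (6). The blocks and probes do not depend on $\sigma$, $\chi$ or $\delta$.

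**Grids and pin counts.** Below, constants depend only on $X$ and the weights. Let $h$ be the reciprocal of a positive integer. Use the multiples of $h$ in $[-\Lambda,\Lambda]$ as walls, with $c_j=t_j$ and $c_0=t_1-h$. Then $|s_\tau(t)-t|\le2h$ on that interval.

For a sufficiently large fixed integer $\Lambda$, induction shows that all preactivations of the backbone stay in the interval and that $|y^q(x)-T_q\cdots T_1x|=O(h)$. Since the blocks are invertible,

$$|y^q(x)-y^q(x')|\le h\quad\Longrightarrow\quad|x-x'|\le C_0h. \tag{7}$$

Apply Lemma 3 with $L=d$. Take for $\mathcal Q_0$ the nonempty intersections of the polytopes of $X$ with the cubes of the lattice $h\mathbb Z^D$. There are $O(h^{-d})$ of them.

Every member of every $\mathcal Q_q$ has diameter $O(h)$, since for $q\ge1$ it lies in one cell of the level grid. Its image under $T_{q+1}$ therefore meets $O(1)$ walls, ramps and plateaus in each coordinate. By the construction in Lemma 2, it produces $O(1)$ pins and $O(1)$ new polytopes. Thus $|P_q|=O(h^{-d})$ for every $q$.

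**Choosing the readouts.** After adding a constant, assume $f\ge0$. For $\pi\in P_q$, choose $x_\pi$ with $y^q(x_\pi)=\pi$. Choose $r_q>0$ so small that both of the following hold.

- For each $i$, the closed intervals of radius $2r_q$ around the numbers $\langle v_{q,i},\pi\rangle$ are disjoint.
- If $y\in y^q(X)$ and $\pi_1,\dots,\pi_{D+1}\in P_q$ satisfy $|\langle v_{q,i},y-\pi_i\rangle|\le2r_q$ for all $i$, then the $\pi_i$ equal one pin $\pi$, and $|y-\pi|\le h$.

The first condition holds for small $r_q$ by genericity. If the second failed for arbitrarily small $r_q$, compactness and finiteness of $P_q$ would give a limit contradicting Lemma 4. In Lemma 3, prescribe $\rho_q\le h$ with $\rho_q\max_i|v_{q,i}|\le r_q$.

Define $\chi_{q,i}$ to equal $f(x_\pi)/(D+1)$ within distance $r_q$ of $\langle v_{q,i},\pi\rangle$. Let it equal $-\|f\|$ at distance at least $2r_q$ from all these centers, and interpolate linearly in between.

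Fix $x$ and put $\omega=\omega_f(C_0h)$. If some probe at stage $q$ misses all its intervals of radius $2r_q$, then

$$V_q(y^q(x))\le-\|f\|+\frac{D}{D+1}\|f\|\le0 .$$

Otherwise all the probes select one pin $\pi$ with $|y^q(x)-\pi|\le h$, and (7) gives

$$V_q(y^q(x))\le f(x_\pi)\le f(x)+\omega .$$

Thus (6) is at most $f(x)+\omega$.

By Lemma 3, at least one of the $d+1$ stages has $|y^q(x)-\pi|<\rho_q$ for some pin $\pi$. At that stage,

$$V_q(y^q(x))=f(x_\pi)\ge f(x)-\omega .$$

Hence (6) is uniformly within $\omega$ of $f$.

Every activation has $O(h^{-d})$ knots, independently of $\delta$. For $K\ge C$, we can choose $h=O(K^{-1/d})$ so that each activation agrees with a $K$-branch multi-bias unit on its bounded input range. Letting $\delta\to0$ proves the claim. □
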